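# Deciding the Semiparametric Efficiency of Covariate Adjustment in the Presence of Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the causal effect of a treatment $A$ on an outcome $Y$ in a causal graph with hidden variables. Covariate adjustment is the standard approach, but even the best adjustment set can waste information, because the graph imposes conditional independences and Verma constraints on the observed law. Rotnitzky and Smucler (2020) decided when adjustment attains the semiparametric efficiency bound in graphs without hidden variables, and posed the case with hidden variables as an open problem. We solve this problem for a single treatment and an arbitrary graph. We construct one candidate adjustment set and give a criterion on pairs and triples of vertices that can be checked in polynomial time. If the criterion holds, adjusting for the candidate is efficient at every law satisfying a positivity assumption, with discrete or continuous covariates and outcomes. If it fails, every adjustment set is inefficient at some discrete law, already for the average effect of a binary treatment.

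**Keywords:** Causal Inference, Covariate Adjustment, Hidden Variables, Semiparametric Efficiency

## 1 Introduction

A causal graph determines which covariates remove confounding. It also restricts the distribution of the data. Covariate adjustment uses the first kind of information and ignores the second. We ask when nothing is lost in this way, that is, when an adjustment estimator has the smallest asymptotic variance among all regular estimators in the model defined by the graph.

As a running example, suppose that a training course $A$ is offered at random and that $Y$ is a test score. A job placement $B$ depends on both, and later earnings $R$ depend on the placement. Ability is unobserved and affects both score and earnings:

$$A\to Y\to B\to R,\qquad A\to B,\qquad Y\leftrightarrow R. \tag{1}$$

The only valid adjustment set for the effect of $A$ on $Y$ is empty, and the graph implies no conditional independence among the four variables. One might therefore expect the difference in mean scores to be efficient. In fact, its variance can exceed the efficiency bound by an arbitrarily large factor (Section 5).

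For graphs without hidden variables, Rotnitzky and Smucler (2020) gave an algorithm that decides whether optimal adjustment is efficient. Their closing list of open problems asks for a sound and complete algorithm for graphs with hidden variables in which an optimal observable adjustment set exists. The difficulty is that the observed law then no longer factorizes into freely varying conditional distributions. Our contributions are as follows:

- We give a necessary and sufficient graphical criterion for the existence of an efficient adjustment set, and identify such a set when there is one (Theorem 1 in Section 3). This answers the question of Rotnitzky and Smucler (Corollary 1).
- We show that the criterion can be checked in polynomial time, without knowing whether an optimal adjustment set exists (Theorem 2 in Section 4).
- We extend the efficiency guarantee to continuous covariates and outcomes (Theorem 3 in Section 4.1).

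## 2 Related Work

Valid adjustment sets were characterized by Shpitser et al. (2010), and van der Zander et al. (2014) gave the form of the criterion that we use. Without hidden variables, one valid set has the smallest variance at every law, in linear models (Henckel et al., 2022) and in nonparametric ones (Rotnitzky and Smucler, 2020). With hidden variables, such an optimal set need not exist. Smucler et al. (2022) gave a sufficient condition for existence, and Runge (2021) treated an information-theoretic notion of optimality. A recent preprint (arXiv:2612.33308) characterizes existence in the nonparametric setting and shows that deciding it is coNP-complete. These results on optimal sets compare adjustment estimators with each other, whereas we compare them with all regular estimators.

Closest to our work are the efficiency algorithm of Rotnitzky and Smucler (2020) and the characterization of uninformative variables by Guo et al. (2023). Both assume that the graph has no hidden variables. Bhattacharya et al. (2022) allow hidden variables. They decide when the model has no equality constraints, and derive efficient influence functions for a class of graphs whose equality constraints all follow from ordinary conditional independences. We place no restriction on the graph.

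Hidden variables also induce equality constraints of other kinds (Robins, 1986; Verma and Pearl, 1990; Tian and Pearl, 2002). Evans and Richardson (2019) parameterized the resulting nested Markov model. Evans (2018) showed that the hidden-variable model has the same dimension, by perturbing the uniform law. Our Lemma 1 follows these two papers and carries out the perturbation at every law with positive kernels. Our dense sets are the sets that index Evans's tangent space, and dense pairs are the densely connected pairs of Shpitser et al. (2018). Hu and Evans (2020) showed that the analogous sets of size at most three determine Markov equivalence of maximal ancestral graphs. We also use a form of arc reversal (Shachter, 1986), and the idea of following an influence function along a curve of laws (van der Laan and Gruber, 2016).

## 3 Efficiency of Covariate Adjustment

Section 3.1 defines the model and the notion of efficiency. Section 3.2 reviews the case without hidden variables, and Section 3.3 states the general criterion. Full proofs are in Appendix A.

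### 3.1 Preliminaries and Notation

Consider a causal directed acyclic graph (DAG) with a set $V$ of $n$ observed vertices and any number of hidden ones. Its latent projection $G$ is a graph on $V$ with directed and bidirected edges. The hidden vertices can be replaced by independent hidden *sources*, each with a set of observed children (Evans, 2016). Two vertices are *siblings*, written $u\leftrightarrow v$, when they are children of a common source. The observed law is

$$P(x)=E_\xi\prod_{v\in V}k_v\big(x_v\mid x_{\mathrm{pa}(v)},\xi_{(v)}\big), \tag{2}$$

where $\xi_{(v)}$ collects the sources of $v$.

**Assumption 1.** Each observed variable takes finitely many values, and at least two. Each source takes finitely many values, with no bound on their number. The kernels $k_v$ are strictly positive.

For given observed state spaces, $\mathcal M(G)$ is the set of laws (2) under Assumption 1. Our results hold for every arrangement of sources with projection $G$, so the notation omits it. Section 4.1 removes the finiteness assumption.

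We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants, counting each vertex as its own ancestor and descendant. Let $\mathrm{fa}(K)=K\cup\mathrm{pa}(K)$. A set $K$ is *ancestral* if $\mathrm{an}(K)=K$. It is *connected* if it is nonempty and the bidirected edges inside it connect it. The *districts* of a set are its maximal connected subsets. A *sink* of $K$ is a vertex of $K$ with no child in $K$.

**Adjustment** Fix a treatment $A$ and a real-valued outcome $Y\ne A$ with $A\in\mathrm{an}(Y)$. The set of *mediators* is $M=(\mathrm{de}(A)\cap\mathrm{an}(Y))\setminus\{A\}$, and it includes $Y$. A set $Z\subseteq V\setminus\{A\}$ is *valid* if it avoids $\mathrm{de}(M)$ and m-separates $A$ from $Y$ once the directed edges from $A$ into $M$ are deleted. Put

$$\pi_a(z)=P(A=a\mid Z=z),\qquad b_a(z)=E[Y\mid A=a,Z=z].$$

For valid $Z$, the mean $E[Y\mid do(A=a)]$ equals $E\,b_a(Z)$. Nonparametric adjustment estimators of this mean have the influence function

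$$\psi_{Z,a}=\frac{\mathbf 1\{A=a\}}{\pi_a(Z)}\big(Y-b_a(Z)\big)+b_a(Z)-E\,b_a(Z). \tag{3}$$

For $A\in\{-1,1\}$, the corresponding function for the average treatment effect (ATE) is $\psi_Z=\psi_{Z,1}-\psi_{Z,-1}$.

**Efficiency** The tangent space $T_G(P)$ is the linear span of the scores of differentiable curves in $\mathcal M(G)$ through $P$. The efficiency bound is the variance of the projection of any influence function onto $T_G(P)$ (van der Vaart, 1998, Chapter 25). An estimator therefore attains the bound exactly when its influence function lies in $T_G(P)$.

**Definition 1.** A valid set $Z$ is *efficient* if $\psi_{Z,a}\in T_G(P)$ for all state spaces, all $P\in\mathcal M(G)$ and all $a$. It is *ATE-efficient* if $\psi_Z\in T_G(P)$ for all state spaces with $A\in\{-1,1\}$ and all $P\in\mathcal M(G)$.

### 3.2 Efficiency without Hidden Variables

In a DAG, the tangent space is an orthogonal sum with one term for each vertex. The term for $v$ consists of the functions of $\mathrm{fa}(v)$ with mean zero given $\mathrm{pa}(v)$. The optimal adjustment set is $O=\mathrm{pa}(M)\setminus(M\cup\{A\})$, and Rotnitzky and Smucler (2020) decide whether (3) splits into such terms.

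Recall that an immorality in a DAG is a pattern $p\to v\leftarrow q$ with $p$ and $q$ nonadjacent. For a DAG, our criterion below has three parts:

1. There is no immorality at an ancestor of $O$.
2. Every immorality at a mediator $m$ has the form $A\to m\leftarrow z$ with $z\in O$.
3. The treatment, and each member of $O$ that can affect the propensity score, is a parent of $Y$.

With hidden variables, the same statement holds once adjacency and immorality are suitably generalized.

### 3.3 Efficiency under Hidden Variables

**Definition 2.** A *witness* of $S\subseteq V$ is a connected set $K$ such that every sink of $K$ lies in $S$, and $S\subseteq\mathrm{fa}(K)$. A set with a witness is *dense*. For distinct vertices, $(p,v,q)$ is an *immorality at $v$* if $\{p,v,q\}$ is dense and $\{p,q\}$ is not.

In a DAG all witnesses are single vertices. Dense pairs are then adjacent pairs, and immoralities have their usual meaning.

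For $Z\subseteq V\setminus\mathrm{de}(M)$, let $U(Z)=\mathrm{an}(Z\cup\{Y\})\setminus M$. Let $D(Z)$ be the union of those districts of $U(Z)\cup M$ that meet $M$, and put

$$\partial Z=\mathrm{fa}(D(Z))\setminus(M\cup\{A\}).$$

Our candidate adjustment set is

$$O=\partial W,\qquad W=\{w\notin\mathrm{de}(M):(A,m,w)\text{ is an immorality for some }m\in M\}. \tag{4}$$

**Criterion 1.** A valid set $Z$ meets the criterion if

1. there is no immorality at any vertex of $\mathrm{an}(Z)$;
2. every immorality $(p,m,q)$ with $m\in M$ has $\{p,q\}=\{A,z\}$ for some $z\in Z$;
3. $\{A,Y\}$ is dense, and $\{z,Y\}$ is dense for every $z\in Z$ that is not m-separated from $A$ by $Z\setminus\{z\}$.

In the running example, $\{Y,R\}$ witnesses $\{A,Y,R\}$, while $\{A,R\}$ has no witness. Thus $(A,Y,R)$ is an immorality at the outcome. No valid set contains $R$, so item 2 fails.

**Theorem 1.** *The following statements are equivalent.*

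*(i) Some valid set is ATE-efficient.*

*(ii) The set $O$ in (4) is valid and meets Criterion 1.*

*(iii) The set $O$ is valid and efficient.*

***Proof Sketch:*** *Under (ii), the bidirected edges at $\mathrm{an}(O)\cup M$ can be removed one vertex at a time, enlarging the model without changing its dimension. In the resulting graph, (3) telescopes into scores of single vertices. For the converse, efficiency means that moving a law in the direction of its influence function preserves all constraints of the model. This motion has a closed form, and in the limit it selects on an event recorded in $Y$. We design the event so that the selection turns a dependence among $p,v,q$ into a dependence between $p$ and $q$ alone. The constraints allow this only if $\{p,q\}$ is dense.*

**Remark:** For binary $A$, efficiency for a single interventional mean is also equivalent to (i)–(iii). The model is invariant under exchanging the two treatment labels, so efficiency for one mean gives efficiency for both, and hence for the ATE.

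Call a valid set *optimal* if, at every law, its influence function has the smallest variance among all valid sets.

**Corollary 1.** *Suppose an optimal set exists, for the interventional means or for the ATE. Its adjustment estimator attains the efficiency bound at every law if and only if $O$ is valid and meets Criterion 1.*

## 4 A Polynomial-Time Test

A set may have exponentially many potential witnesses, but only the largest needs to be examined. Fix a topological order, and let $s$ be the last vertex of a nonempty set $S$.

**Testing density** Start with $R=V$ and repeat the following steps until $R$ stops changing.

1. While $R$ has a sink outside $S$, delete that sink.
2. Replace $R$ by its district containing $s$.

Declare $S$ dense if the final set satisfies $S\subseteq\mathrm{fa}(R)$.

**Testing efficiency** Apply the density test to all pairs and triples. Compute $O$ from (4), and check its validity and Criterion 1.

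**Theorem 2.** *The density test is correct. For a graph with $e$ edges, the efficiency test decides whether an efficient adjustment set exists, and returns one if so, in time $\mathcal O(n^4(n+e))$.*

### 4.1 Allowing Continuous Variables

The negative half of Theorem 1 is established by discrete laws. The positive half extends to general state spaces.

**Assumption 2.** The observed variables and sources take values in standard Borel spaces, $A$ is finite-valued, and $EY^2<\infty$. For some $\kappa>0$, each kernel $k_v$ has a density in $[\kappa,1/\kappa]$ with respect to a probability measure $\mu_v$ that is not a point mass. Each treatment level has positive $\mu_A$-measure.

In this setting the model consists of all such laws, with $\kappa$ free to vary, and the tangent space is the closed linear span of the scores.

**Theorem 3.** *If $O$ is valid and meets Criterion 1, then each $\psi_{O,a}$ lies in the tangent space at every law satisfying Assumption 2.*

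## 5 Examples

The table applies the test to five graphs. In each of them $O$ is an optimal adjustment set.

| | Graph | $O$ | Result |
|---|---|---|---|
| (a) | $A\to Y\leftrightarrow C$ | $\{C\}$ | Efficient: the only immorality is $(A,Y,C)$ |
| (b) | $A\to L\to Y$ | $\emptyset$ | Inefficient: $\{A,Y\}$ is not dense |
| (c) | $A\to L\to Y$, $L\leftrightarrow Y$ | $\emptyset$ | Efficient: all pairs are dense |
| (d) | $A\to Y\to R$, $Y\leftrightarrow C\leftrightarrow R$ | $\{C\}$ | Inefficient: $(A,C,R)$ violates item 1 |
| (e) | Graph (1) | $\emptyset$ | Inefficient: $(A,Y,R)$ violates item 2 |

Graphs (b) and (c) show that adding a hidden variable can make adjustment efficient. Graphs (a) and (d) differ only in a descendant of the outcome, so such descendants cannot be discarded before testing.

We can quantify the loss in (e). Let all four variables take values in $\{-1,1\}$. Every law in the model satisfies the Verma constraint

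$$\frac12\sum_{b}\sum_a a\sum_yP(y\mid a)\,E[R\mid a,y,b]=0.$$

Let $Y$ and $R$ be fair signs with correlation $r\in(0,1)$. Let $A$ and $B$ be fair signs independent of each other and of $(Y,R)$. At this law the left-hand side has influence function $2AR$, which is therefore orthogonal to the tangent space. The difference in means has influence function $2AY$ and variance $4$. The efficiency bound is at most $\mathrm{Var}(2AY-2rAR)=4(1-r^2)$, which tends to zero as $r\to1$.

## 6 Conclusion

We characterized the causal graphs with hidden variables in which covariate adjustment attains the semiparametric efficiency bound. Although these models can have many Verma constraints, the answer depends only on one candidate set, a few m-separations, and the dense pairs and triples. It can therefore be computed in polynomial time.

**Limitations and Future Work:** We treat a single treatment, and leave joint interventions with hidden variables open. Our positivity assumptions exclude boundary laws, such as those at which an inequality constraint of the model is tight. Our counterexamples keep the treatment binary but may need more than two values for other variables, so the criterion is not shown to be necessary when every state space is fixed in advance. When the test fails, constructing a practical efficient estimator is a separate problem.

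## Appendix A Theoretical Details

### A.1 Definitions and Preliminaries

We use three known facts.

**Fact 1** (Richardson, 2003; Meek, 1995). The *augmented graph* of an ancestral set $R$ joins two vertices if both lie in $\mathrm{fa}(D)$ for some district $D$ of $R$. A set $Z$ m-separates $X$ from $X'$ if and only if it separates them in the augmented graph of $\mathrm{an}(X\cup X'\cup Z)$. In particular, separation in the augmented graph of a larger ancestral set suffices. An m-separation implies conditional independence throughout $\mathcal M(G)$. If it fails, the independence fails for some law in $\mathcal M(G)$ with binary variables.

**Fact 2** (Tian and Pearl, 2002). For a representation (2) and $R\subseteq V$, let $Q_R=E_\xi\prod_{v\in R}k_v$, so that $Q_V=P$ and $Q_\emptyset=1$. Then $Q_R$ depends only on $x_{\mathrm{fa}(R)}$, is a probability mass function in $x_R$, and is the product of $Q_D$ over the districts $D$ of $R$. For a sink $s$ and a district $D$ of $R$,

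$$Q_{R\setminus\{s\}}=\sum_{x_s}Q_R,\qquad Q_D=\prod_{u\in D}Q_R\big(x_u\mid x_{\{w\in R:\,w\text{ precedes }u\}}\big). \tag{5}$$

Here any topological order may be used, and the conditionals are computed with the coordinates outside $R$ held fixed.

**Fact 3** (Rotnitzky and Smucler, 2020). Let $Z$ and $Z'$ be valid, with $A\perp Z'\setminus Z\mid Z$ and $Y\perp Z\setminus Z'\mid A,Z'$. Then $\mathrm{Var}\,\psi_{Z'}\le\mathrm{Var}\,\psi_Z$.

Some properties of witnesses follow directly from Definition 2. Every vertex of a witness of $S$ is an ancestor of $S$. Hence the witness contains the last vertex of $S$ in any topological order, and this is also its own last vertex. A witness remains a witness when edges are added to the graph.

### A.2 The Tangent Space

Let $\Lambda_S$ be the span of the products $\prod_{u\in S}g_u(x_u)$ in which each $g_u$ sums to zero. The space of all functions of $x$ is the direct sum of the $\Lambda_S$ over $S\subseteq V$. For connected $K$, let $\Gamma_K$ be the sum of the $\Lambda_S$ over the sets $S$ witnessed by $K$. Equivalently, $\Gamma_K$ consists of the functions of $x_{\mathrm{fa}(K)}$ that sum to zero over the coordinate of each sink of $K$.

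We define *intrinsic* sets recursively. The districts of $V$ are intrinsic, and so are the districts of $K\setminus\{s\}$ whenever $K$ is intrinsic and $s$ is a sink of $K$. For each intrinsic $K$, repeated use of (5) gives a rational formula for $Q_K$ in terms of $P$. We fix one such formula.

A *constraint* of $G$ is a rational function of $P$ that vanishes on $\mathcal M(G)$ and whose denominator is nonzero at every strictly positive law.

**Lemma 1.** *Fix a representation (2) of $P\in\mathcal M(G)$.*

*(a) Let $K$ witness $S$, and let $g=\prod_{u\in S}g_u(x_u)$ with each $g_u$ summing to zero. For small $|t|$ there is a representation with positive kernels in which $Q_R$ becomes $Q_R+t\,g\,Q_{R\setminus K}$ for $R\supseteq K$, and is unchanged for all other $R$.*

*(b) We have*
$$\{sP:s\in T_G(P)\}=\bigoplus_{K\text{ intrinsic}}\Gamma_K\,Q_{V\setminus K}.$$
*The dimension of this space is $\sum_{S\text{ dense}}\dim\Lambda_S$. At the uniform law, the tangent space is $\bigoplus_{S\text{ dense}}\Lambda_S$.*

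*(c) Suppose that $\mathcal M(G)\subseteq\mathcal M(G')$ and that every dense set of $G'$ is dense in $G$. Then the two graphs have the same dense sets, $T_G(P)=T_{G'}(P)$, and every law in $\mathcal M(G')$ satisfies all constraints of $G$.*

*Proof.* (a) We first write $g=\prod_{v\in K}f_v(x_{\mathrm{fa}(v)})$ with $\sum_{x_v}f_v=0$, by distributing factors as follows.

- For $v\in K\cap S$, assign $g_v$ to $f_v$.
- For $u\in S\setminus K$, assign $g_u$ to the factor of a child of $u$ in $K$.
- A vertex $v\in K\setminus S$ has a child in $K$. Choose a nowhere vanishing function $r_v(x_v)$ that sums to zero. Assign $r_v$ to $f_v$, and $1/r_v$ to the factor of that child.

Take a bidirected spanning tree of $K$. For each tree edge $\ell$, append an independent fair sign $\zeta_\ell$ to a source shared by its endpoints. For $v\in K$, replace $k_v$ by

$$k_v+\varepsilon_vf_v\prod_{\ell\ni v}\zeta_\ell,\qquad\text{where }|\varepsilon_v|=|t|^{1/|K|}\text{ and }\prod_{v\in K}\varepsilon_v=t.$$

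These are positive kernels for small $|t|$. Expand $Q_R$, and consider the term in which the vertices of $J\subseteq K\cap R$ contribute their added summand. Its average over the signs is zero if some tree edge has exactly one endpoint in $J$. Only $J=\emptyset$ and $J=K$ remain, which proves (a).

(b) By (a), every direction $\sum_Kg_KQ_{V\setminus K}$ with $g_K\in\Gamma_K$ lies in the left-hand side. Also by (a) and linearity, the derivative of the formula for an intrinsic $Q_K$ in this direction is

$$\sum_{K'\subseteq K}g_{K'}\,Q_{K\setminus K'}. \tag{6}$$

If the direction is zero, induction on $|K|$ in (6) gives $g_K=0$ for all $K$. The sum is therefore direct, of dimension $d=\sum_K\dim\Gamma_K$.

For the reverse inclusion, let $\theta_K$ be the component of $Q_K$ in $\Gamma_K$, and let $\theta(P)\in\mathbb R^d$ collect these over all intrinsic $K$. Consider the other components of $Q_K$. Its $\Lambda_S$-component is zero if $S\not\subseteq\mathrm{fa}(K)$. If $S$ omits a sink $s$ of $K$, this component equals that of $Q_{K\setminus\{s\}}$ divided by the number of states of $s$. Moreover, $Q_{K\setminus\{s\}}$ is a product over smaller intrinsic sets. By induction, each intrinsic $Q_K$ is a fixed polynomial in $\theta$. Hence

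$$P=F(\theta(P))\quad\text{on }\mathcal M(G) \tag{7}$$

for a polynomial map $F$ on $\mathbb R^d$. All velocities of curves through $P$ lie in the image of the derivative of $F$, so $\dim T_G(P)\le d$. This proves the displayed equality.

With uniform kernels every $Q_R$ is constant. The tangent space at the uniform law is thus a sum of spaces $\Lambda_S$ with $S$ dense, and by (a) it contains all of them. Since $d$ does not depend on $P$, the dimension formula follows.

(c) We have $T_G(P)\subseteq T_{G'}(P)$, and (b) gives $\dim T_{G'}(P)\le\dim T_G(P)$. So the tangent spaces coincide, and by the dimension formula so do the dense sets.

Choose a basis of products for each intrinsic $\Gamma_K$. Add all $d$ corresponding perturbations from (a) to the kernels at once, with separate signs and parameters $t_1,\dots,t_d$. In each surviving term of the expansion, a given perturbation is used by all vertices of its witness or by none. We obtain a polynomial map $t\mapsto P_t\in\mathcal M(G)$ near $0\in\mathbb R^d$, whose derivative at $0$ is injective by (b).

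Let $F'$ and $\theta'$ be the maps in (7) for $G'$. Since $F'(\theta'(P_t))=P_t$, the map $t\mapsto\theta'(P_t)\in\mathbb R^d$ has invertible derivative at $0$, and its image contains an open set. If $c$ is the numerator of a constraint of $G$, the polynomial $c\circ F'$ vanishes on this open set, and hence everywhere. By (7) for $G'$, $c$ vanishes on $\mathcal M(G')$. ∎

### A.3 Two Graphical Lemmas

The first lemma explains why pairs and triples suffice.

**Lemma 2.** *Let the acyclic graph $G'$ be obtained from $G$ by adding edges. If every dense pair of $G'$ is dense in $G$, then every dense set of $G'$ is dense in $G$.*

*Proof.* Fix a topological order of $G'$. Let $C_t$ be the union of all $G'$-witnesses of $\{t\}$. It is the largest $G'$-connected set whose only $G'$-sink is $t$. If $u\in C_t$, then $C_u\cup C_t$ is such a set, so $C_u\subseteq C_t$.

Let $K$ witness $S$ in $G'$. Call $t\in K$ a *top* if $t\notin C_{t'}$ for every other $t'\in K$. The sets $C_t$ of the tops cover $K$. We now choose $G$-witnesses for two kinds of pairs.

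*First kind:* $u$ and $t$ are distinct tops, and $C_u\cup C_t$ is connected in $G'$. This union witnesses $\{u,t\}$ in $G'$, so the pair has a $G$-witness $J$. We claim that $J$ contains both vertices. If $u\notin J$, then $J\subseteq C_t$ and $u\in\mathrm{pa}(J)$. The only sink of $C_u\cup C_t$ is then $t$, so $u\in C_t$, which is impossible for a top. The argument for $t$ is symmetric.

*Second kind:* $t$ is a top, $u\in\mathrm{fa}_{G'}(C_t)\setminus\{t\}$, and $u$ is a top or lies in $S$. Here $C_t$ witnesses $\{u,t\}$ in $G'$, so the pair has a $G$-witness $J$. It contains $t$, because $u$ precedes $t$. If $u$ is a top, then $u\notin J$. Otherwise $J\cup C_t$ would be $G'$-connected with only sink $t$, again giving $u\in C_t$. So a top $u$ has a $G$-child in $J$.

Let $K^*$ be the union of the tops and all the chosen sets $J$. We check that it witnesses $S$ in $G$.

- Since $K$ is $G'$-connected, the pairs of the first kind link all tops. Every $J$ contains a top, so $K^*$ is $G$-connected.
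- Every $u\in S$ is a top or occurs in a pair of the second kind, so $S\subseteq\mathrm{fa}_G(K^*)$.
- Every $G$-sink of $K^*$ is a top or lies in $S$. A top $u\notin S$ has a $G'$-child in $K$, and that child lies in $C_t$ for a later top $t$. Then $(u,t)$ is of the second kind, so $u$ is not a sink of $K^*$. ∎

Call $Z$ *tight* if it is valid and $\partial Z=Z$. For every $Z\subseteq V\setminus\mathrm{de}(M)$ we have

$$D(Z)\setminus M\subseteq U(\partial Z)\subseteq U(Z).$$

Hence $D(\partial Z)=D(Z)$ and $\partial\partial Z=\partial Z$. In particular, $O$ is tight whenever it is valid.

**Lemma 3.** *Let $Z$ be valid, $U=U(Z)$ and $D=D(Z)$.*

*(a) The set $U$ is ancestral, $A\notin D$, and $A$ has no child in $D\setminus M$.*

*(b) The outcome is independent of $U$ given $A$ and $\partial Z$.*

*(c) The set $\partial Z$ is tight, and it is ATE-efficient if $Z$ is.*

*Proof.* A descendant of $M$ is not an ancestor of $Z$, and if it is an ancestor of $Y$, it belongs to $M$. So $U$ avoids $\mathrm{de}(M)$ and is ancestral.

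Delete the directed edges from $A$ into $M$, and let $H$ be the augmented graph of $U\cup M$ in the resulting graph. By validity and Fact 1, $Z$ separates $A$ from $Y$ in $H$. Each mediator is joined to $Y$ within $M$, which avoids $Z$. Therefore $A$ has no $H$-neighbour in $M$, which is (a).

The $H$-neighbours of $M$ outside $M$ are exactly the vertices of $\partial Z$. Thus $\partial Z$ is valid, and hence tight. In the augmented graph of $U\cup M$ formed in $G$ itself, these neighbours are $\partial Z\cup\{A\}$, which gives (b).

Finally, $Z$ separates $A$ from $\partial Z\setminus Z$ in $H$, and so also in the augmented graph of $U$, which is a subgraph of $H$. Together with (b), Fact 3 gives $\mathrm{Var}\,\psi_{\partial Z}\le\mathrm{Var}\,\psi_Z$. If the right-hand side is the efficiency bound, so is the left-hand side. ∎

In Sections A.4 and A.5, $Z$ is tight, and we write $U=U(Z)$, $D=D(Z)$ and $N=\mathrm{an}(Z)$. Note that $D\setminus M\subseteq Z$. We fix a topological order that lists $N$ first, then $U\setminus N$, then $M$, and then the remaining vertices.

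### A.4 Sufficiency of the Criterion

**Lemma 4.** *Suppose $Z$ satisfies items 1 and 2 of Criterion 1. Then there is a graph $G^*$, with the same topological order and the same dense sets as $G$, such that $\mathcal M(G)\subseteq\mathcal M(G^*)$ and no vertex of $N\cup M$ has a sibling in $G^*$.*

*Proof.* Process the vertices $v\in N\cup M$ in order. Let $G_0$ be the current graph, and assume inductively that it has the dense sets of $G$. Form $G_1$ by joining all siblings of $v$ pairwise with bidirected edges, and adding a directed edge from each vertex of $\mathrm{fa}_{G_0}(v)$ to each sibling. Form the next graph $G_2$ from $G_1$ by deleting the bidirected edges at $v$.

*All siblings of $v$ come after $v$.* Processed vertices have no siblings, which settles the case $v\in N$. Let $v\in M$. Each bidirected edge of $G_0$ corresponds to a bidirected walk in $G$ whose interior vertices have been processed. A sibling of $v$ in $U$ would therefore lie in $D\setminus M\subseteq N$, and so would already have been processed. The order thus remains topological for $G_1$ and $G_2$.

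*The model grows.* Average $k_v$ over the sources $\xi_{(v)}$ to get a positive kernel for $x_v$ given its parents. By Bayes' rule, (2) is unchanged if we draw $x_v$ from this kernel and then draw $\xi_{(v)}$ from its conditional law given $x_{\mathrm{fa}(v)}$. Let one new source, shared by the siblings of $v$, hold such a draw for every value of $x_{\mathrm{fa}(v)}$. Each sibling now has $\mathrm{fa}(v)$ among its parents and can read off the relevant draw. This gives $\mathcal M(G_0)\subseteq\mathcal M(G_2)$.

*No dense set is created.* Let $K$ witness a pair $\{p,q\}$ in $G_1$. If $K$ contains no sibling of $v$, it is already a witness in $G_0$. Otherwise $K\cup\{v\}$ witnesses $\{p,q,v\}$ in $G_0$, because each new bidirected edge can be routed through $v$ and each new directed edge starts in $\mathrm{fa}_{G_0}(v)$.

In that case, if $\{p,q\}$ were not dense in $G_0$, then $(p,v,q)$ would be an immorality. Items 1 and 2 would force $v\in M$ and $p,q\in U$. But $K$ contains a sibling of $v$, so its last vertex, which is $p$ or $q$, comes after $v$ and lies outside $U$. Hence $\{p,q\}$ is dense in $G_0$.

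By Lemma 2, every dense set of $G_1$, and thus of its subgraph $G_2$, is dense in $G_0$. Lemma 1(c) shows that $G_2$ and $G_0$ have the same dense sets. ∎

**Proposition 1.** *A tight set that meets Criterion 1 is efficient.*

*Proof.* Take $G^*$ from Lemma 4, and write $\mathrm{pa}^*$ and $\mathrm{fa}^*$ for its parent sets and families. By Lemma 1(c), $T:=T_G(P)=T_{G^*}(P)$.

Call a nonempty set $B$ *reducible* if its last vertex $v$ lies in $N\cup M$ and $\{u,v\}$ is dense for every other $u\in B$. As $v$ has no siblings in $G^*$, the only possible witness of these pairs is $\{v\}$. So $B\subseteq\mathrm{fa}^*(v)$. For any function $g$ of $x_B$, Fact 2 gives

$$g':=E[g\mid\text{predecessors of }v]=E[g\mid\mathrm{pa}^*(v)].$$

Multiplying the conditional law of $v$ given $\mathrm{pa}^*(v)$ by $1+t(g-g')$ shows that $g-g'\in T$.

For distinct $p,q\in\mathrm{pa}^*(v)$, the triple $\{p,v,q\}$ is dense. This lets us iterate in two ways.

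If $v\in N$, then $\mathrm{pa}^*(v)\subseteq N$, and by item 1 this set is empty or reducible. Therefore

$$g-Eg\in T\quad\text{if }B\subseteq N\text{ is reducible or empty}. \tag{8}$$

If $v\in M$ and $\mathrm{pa}^*(v)$ meets $M$, then $\mathrm{pa}^*(v)$ is reducible by item 2, since its last vertex is a mediator. The iteration stops at a mediator $m$ with $\mathrm{pa}^*(m)\subseteq U$. By the tower property, $E[g\mid U]$ is a function of $\mathrm{pa}^*(m)$, and

$$g-E[g\mid U]\in T\quad\text{if }B\text{ is reducible with last vertex in }M. \tag{9}$$

By Fact 1 and positivity, $\pi_a(Z)$ depends only on those $z\in Z$ that are not m-separated from $A$ by $Z\setminus\{z\}$. By item 3, these vertices form a reducible set together with $A$ and $Y$. Apply (9) to $g=\mathbf 1\{A=a\}Y/\pi_a(Z)$. Lemma 3(b) gives $E[Y\mid U]=b_A(Z)$, so the first term of (3) lies in $T$.

Next run the same iteration with $g=Y$. It shows that $b_A(Z)$ is a function of $\mathrm{pa}^*(m)$ for some mediator $m$. Thus $b_a(Z)$ is a function of $B=Z\cap\mathrm{pa}^*(m)$. As $A\notin B$, item 2 makes all pairs in $B$ dense. Now (8) gives $b_a(Z)-E\,b_a(Z)\in T$. ∎

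### A.5 Necessity of the Criterion

Call a law *consistent* if it is a limit of strictly positive laws that satisfy all constraints of $G$. On fixed state spaces, the consistent laws form a closed set. The next lemma turns consistency into a graphical statement. Write $\chi_S(x)=\prod_{u\in S}x_u$.

**Lemma 5.** *Mark two values, labelled $\pm1$, in each observed state space, and call $\{-1,1\}^V$ the box. Let $S\neq\emptyset$ and $0<\rho<1$. If the law that equals $2^{-n}(1+\rho\chi_S)$ on the box and zero elsewhere is consistent, then $S$ is dense.*

*Proof.* Let $P_j$ be the approximating laws, and run the density test of Section 4 on $S$, with last vertex $s$. Starting from $q_V^j=P_j$, apply the matching operation in (5) at each step, and call the results $q_R^j$. Each is a probability mass function in $x_R$. On $\mathcal M(G)$ these operations produce $Q_R$, which depends only on $x_{\mathrm{fa}(R)}$. This property is a collection of constraints, so it holds for $q_R^j$ as well.

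We claim that at every step

$$q_R^j\longrightarrow2^{-|R|}(1+\rho\chi_S)\quad\text{on the box}. \tag{10}$$

Suppose (10) holds for the current $R$, and fix the coordinates outside $R$ at marked values. Since $s\in R$, the limit has total mass one. The mass of $q_R^j$ off the box therefore tends to zero, and the marginals of $q_R^j$ converge to those of the limit.

Summing out a sink outside $S$ thus preserves (10). When step 2 is reached, all sinks of $R$ lie in $S$, so $s$ is the last vertex of $R$. The conditionals in (5) then converge to $1/2$ for $u\ne s$, and to $(1+\rho\chi_S)/2$ for $u=s$. So step 2 also preserves (10).

The final $R$ is connected and has all its sinks in $S$. By (10), $\chi_S$ depends only on $x_{\mathrm{fa}(R)}$. Hence $S\subseteq\mathrm{fa}(R)$, and $R$ is a witness. ∎

For the rest of this section, $Z$ is tight and ATE-efficient, and $A\in\{-1,1\}$. An *extension* is a graph $G'$ with the same dense sets as $G$ that is obtained by adding edges of the forms $A\to m$, $z\to m$ and $z\leftrightarrow m$, where $z\in Z$ and $m\in M$. Each new bidirected edge gets its own source. Our order is topological for every extension, and Lemma 1(c) applies to it.

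**Lemma 6.** *Let $G'$ be an extension containing $A\to Y$. Let $P$ have the form (2) for $G'$ on finite state spaces, with kernels that may vanish, and suppose $0<\pi_a(z)<1$ whenever $P(z)>0$. Let $I\in\{0,1\}$ be a function of the state of $Y$. Put*

$$\beta_a(z)=P(I=1\mid a,z),\qquad\omega(z)=\beta_1(z)^{\pi_1(z)}\,\beta_{-1}(z)^{\pi_{-1}(z)},$$

*and suppose $E\,\omega(Z)>0$. Then, after a constant coordinate is appended to $Y$, the law*

$$P^I(x)\propto P(z)\,\omega(z)\,\pi_a(z)\,P(x\mid a,z,I=1) \tag{11}$$

*is consistent. Here $a=x_A$ and $z=x_Z$. In particular, if $\beta_a(z)$ does not depend on $a$, then $P(\cdot\mid I=1)$ is consistent.*

*Proof.* Let $h$ be any real function of the state of $Y$, and let $\psi^h_P$ denote $\psi_Z$ computed at $P$ with $h$ as the outcome. For injective $h$, ATE-efficiency gives $\psi_P^h\in T_G(P)$ for all $P\in\mathcal M(G)$. By linearity in $h$, this holds for every $h$.

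For a strictly positive law $P$ and $t\in\mathbb R$, define

$$L_a(z)=E_P\big[e^{tah/\pi_a(z)}\mid a,z\big],\qquad P_t(x)\propto P(x)\,\frac{e^{tah/\pi_a(z)}}{L_a(z)}\prod_{a'=\pm1}L_{a'}(z)^{\pi_{a'}(z)}. \tag{12}$$

The propensity score of $P_t$ is that of $P$. With $b_{a,t}(z)=E_{P_t}[h\mid a,z]$, we have $\frac{d}{dt}\log L_a=a\,b_{a,t}/\pi_a$. Therefore

$$\frac{d}{dt}\log P_t=\frac{a\,(h-b_{a,t})}{\pi_a}+b_{1,t}-b_{-1,t}-\text{const}=\psi^h_{P_t},$$

where the constant is determined by the fact that a score has mean zero.

For a constraint $c$, let $(\mathcal Dc)(P)$ be the derivative of $c$ at $P$ in the direction $\psi_P^hP$. It is rational, with a denominator that is nonzero at positive laws. It vanishes on $\mathcal M(G)$ because $\psi^h_P\in T_G(P)$. So $\mathcal Dc$ is again a constraint. If $P$ satisfies all constraints, every derivative $(\mathcal D^kc)(P)$ of the analytic function $t\mapsto c(P_t)$ at $t=0$ is zero. Hence $P_t$ satisfies all constraints for every real $t$.

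Now let $P$ be as in the statement. Using the edge $A\to Y$, append the coordinate $h=-A(1-I)$ to the state of $Y$. Mix every observed kernel with the uniform kernel, with weight $\gamma$. This gives laws $P^\gamma\in\mathcal M(G')$ that tend to $P$ as $\gamma\to0$. By Lemma 1(c) and the previous paragraph, each $(P^\gamma)_t$ satisfies all constraints of $G$.

For fixed $t$, formula (12) is continuous at $P$ on the strata with $P(z)>0$. Before normalization, it multiplies the mass of any stratum $z$ by a factor between $e^{-2|t|}$ and $e^{2|t|}$, so the other strata have vanishing mass. Thus $(P^\gamma)_t\to P_t$, and $P_t$ is consistent.

Finally let $t\to\infty$. Since $ah=-(1-I)$ on the support of $P$, we have $L_a\to\beta_a$ and $P_t\to P^I$. Under $P^I$ the appended coordinate is zero. If $\beta_a=\beta$ for both $a$, then $\omega=\beta$, and (11) equals $P(\cdot\mid I=1)$. ∎

**Lemma 7.** *Let $G'$ be an extension containing $A\to Y$. Let $S\ne\emptyset$ and $v\notin S\cup\{A\}$, and suppose $S\cup\{v\}$ is dense. Then $S$ is dense in each of the following cases.*

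*(a) $v\in M$, and either $A\notin S$ or $S\not\subseteq Z\cup\{A\}$.*

*(b) $G'$ has a directed path from $v$ to $Y$ that avoids $A$ and meets $Z$.*

*(c) $v\in Z$, $S\not\subseteq Z\cup\{A\}$, and $G'$ contains $A\to m\leftrightarrow v$ for some $m\in M$.*

*Proof.* Give each vertex a sign $x_u$, and give $v$ a second sign $\phi$. Apply Lemma 1(a) to uniform kernels and a witness of $S\cup\{v\}$. For some $\rho\in(0,1)$, the model then contains

$$P(x,\phi)=2^{-n-1}\big(1+\rho\,\phi\,\chi_S(x)\big).$$

Given $\phi=1$, the signs $x$ have the law in Lemma 5. In each case we append further coordinates to vertices other than $A$. We then produce a consistent law under which $x$ has this conditional law and all other coordinates are constant. Lemma 5 then finishes the proof.

(a) Copy $\phi$ along a directed path from $v$ to $Y$ within $M$, and let $I=\mathbf 1\{\phi=1\}$. If $S\not\subseteq Z\cup\{A\}$, then $\beta_a(z)=1/2$. Otherwise $S\subseteq Z$, and $\beta_a(z)=(1+\rho\chi_S)/2$. Neither depends on $a$, so Lemma 6 shows that $P(\cdot\mid\phi=1)$ is consistent.

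(b) Copy $\phi$ along the given path, and let $I=\mathbf 1\{\phi=1\}$. Now $I$ is a function of the state of $Z$. So $\beta_a(z)$ does not depend on $a$, and Lemma 6 applies as in (a).

(c) Append an independent bit $\lambda$ with $P(\lambda=1)=\eta$ to a source shared by $v$ and $m$. Let $v$ also record $\lambda\,\mathbf 1\{\phi=-1\}$. Let $m$ record

$$I=\mathbf 1\{A=-1\text{ or }\lambda=1\},$$

and copy $I$ to $Y$ within $M$. Because $S\not\subseteq Z\cup\{A\}$, the signs $(x_A,x_Z,\phi)$ are uniform, and they are independent of $\lambda$. Hence $\pi_a=1/2$ and $\beta_{-1}=1$.

When $\phi=1$, the state of $Z$ carries no information on $\lambda$, and $\beta_1=\eta$. When $\phi=-1$, it reveals $\lambda$, and $\beta_1=\lambda$. So (11) gives the events $\phi=1$ and $\phi=-1$ masses in the ratio $\sqrt\eta:\eta$. On the event $\phi=1$, the law of $x$ under $P^I$ is $P(x\mid\phi=1)$, and all other coordinates are constant. Letting $\eta\to0$ gives the required consistent law. ∎

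**Proposition 2.** *A tight, ATE-efficient set $Z$ meets Criterion 1 and equals $O$.*

*Proof.* Let $G'$ be an extension with a maximal set of edges.

**Step 1: $G'$ contains $A\to m$ for every mediator $m$.** Suppose first that $\{A,m\}$ is dense, with $G$-witness $J$. Then $m\in J\subseteq\mathrm{an}(m)$, so $J\subseteq D$. By Lemma 3(a), $A\notin J$. Hence $m$ is the only sink of $J$, and $A\in\mathrm{pa}(J)$. Adding $A\to m$ to $G'$ creates no dense set, because any witness $K$ that contains $m$ can be replaced by the $G'$-witness $K\cup J$. By maximality, $G'$ contains this edge.

At the uniform law on signs, $\psi_Z=2AY$. By Lemma 1(b), $\{A,Y\}$ is dense, so $G'$ contains $A\to Y$. Now go through the other mediators in reverse order. Each such $m$ has a child $m'\in M$, for which $A\to m'$ is already known to be in $G'$. Then $\{A,m,m'\}$ is dense, and Lemma 7(a) with $v=m'$ shows that $\{A,m\}$ is dense.

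**Step 2: every $z\in Z$ is a parent of a mediator in $G'$.** Suppose $G'$ contains $z\leftrightarrow m$, and let $K$ witness a set $S$ after $z\to m$ is added. If $m\notin K$, then $K$ is a witness in $G'$. If $m\in K$, then $K\cup\{z\}$ witnesses $S\cup\{z\}$ in $G'$. In this case the last vertex of $K$ lies in $S$ and outside $U$, so $S\not\subseteq Z\cup\{A\}$. Thus $S$ is dense, directly if $z\in S$ and by Lemma 7(c) otherwise. By maximality, $G'$ contains $z\to m$.

Given both $z\leftrightarrow m$ and $z\to m$, let $u\in Z$ be a sibling or a parent of $z$. Adding $u\leftrightarrow m$ or $u\to m$, respectively, creates no dense set, because a witness $K$ that contains $m$ can be replaced by $K\cup\{z\}$. So $G'$ contains that edge too.

By induction along bidirected paths from $M$, every vertex of $D\setminus M$, and each of its parents in $Z$, is a parent of a mediator in $G'$. By tightness, the remaining vertices of $Z$ are already parents of mediators in $G$.

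**Step 3: $Z\subseteq D\cup\mathrm{an}(Y)$, and $Z$ contains no descendant of $A$.** In this step, ancestors and descendants refer to $G$. For $z\in Z$, Step 2 gives a mediator $m$ such that $\{z,m\}$ is dense. A $G$-witness $J$ of this pair contains $m$ and lies in $U\cup M$, so $J\subseteq D$. If $z\in J$, then $z\in D$. Otherwise $m$ is the only sink of $J$, and $z\in\mathrm{pa}(J)\subseteq\mathrm{an}(Y)$.

Suppose $Z$ contains a descendant of $A$, and choose one, $z$, with a shortest directed path from $A$. It is not an ancestor of $Y$, since it is not a mediator. So $z\in D\setminus M$. Its predecessor on the path lies in $\mathrm{fa}(D)\cap U=Z\cup\{A\}$. This predecessor is not $A$ by Lemma 3(a), and it is not in $Z$ by the choice of $z$. This is a contradiction.

**Step 4: Criterion 1 holds.** Let $v\in\mathrm{an}(Z)$. By Step 3, a directed path from $v$ to $Z$ avoids $A$. By Step 2, it continues in $G'$ through $M$ to $Y$. Lemma 7(b) now gives item 1. Item 2 is Lemma 7(a) applied to pairs.

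For item 3, Step 1 showed that $\{A,Y\}$ is dense. Let $z\in Z$ be such that $\{z,Y\}$ is not dense, and take $G^*$ from Lemma 4. Then $z\notin\mathrm{pa}^*(Y)$. So throughout $\mathcal M(G)$, the conditional law of $Y$ given its predecessors does not depend on $x_z$.

This property is a collection of constraints. As shown in the proof of Lemma 6, it persists along the curve (12) started at any $P\in\mathcal M(G)$. Take binary variables, with $h=Y\in\{-1,1\}$. On $A=1$, the curve adds $2t/\pi_1(x_Z)$ to the conditional log-odds of $Y$ given its predecessors. Hence $\pi_1$ does not depend on $x_z$, for any such $P$. By Fact 1, $Z\setminus\{z\}$ m-separates $A$ from $z$. This proves item 3.

**Step 5: $Z=O$.** Item 2 gives $W\subseteq Z$, so $U(W)\subseteq U$. Every vertex of $U$ is an ancestor of a sink of $U$. For the reverse inclusion, it therefore suffices to show that every sink $w$ of $U$ outside $\mathrm{an}(Y)$ belongs to $W$.

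Such a $w$ lies in $Z$, and so in $D$ by Step 3. By Steps 1 and 2, $\{A,m,w\}$ is dense for some mediator $m$. Suppose $\{A,w\}$ had a $G$-witness $J$. Then $J\subseteq U$, and $w\in J$ because $w$ has no child in $U$. So $J\subseteq D\setminus M$, and $A\in\mathrm{fa}(J)$ contradicts Lemma 3(a). Thus $(A,m,w)$ is an immorality, and $w\in W$.

We conclude that $U(W)=U(Z)$, and hence $O=\partial W=\partial Z=Z$. ∎

### A.6 Proofs of the Main Results

*Proof of Theorem 1.* If a valid set $Z$ is ATE-efficient, then $\partial Z$ is tight and ATE-efficient by Lemma 3(c). Proposition 2 then gives (ii). Under (ii), $O$ is tight, and Proposition 1 gives (iii). Finally, (iii) implies (i) because the tangent space is linear. ∎

*Proof of Corollary 1.* If the optimal set attains the bound at every law, then (i) holds, and so does (ii). Conversely, under (ii) the set $O$ attains the bound. An optimal set has variance at most that of $O$, so it attains the bound as well. ∎

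*Proof of Theorem 2.* Every witness $K$ of $S$ stays inside $R$ throughout the density test. Step 1 deletes no vertex of $K$, since each vertex of $K\setminus S$ has a child in $K$. Step 2 deletes none, since $K$ is connected and contains $s$. So if $S$ is dense, the final set satisfies $S\subseteq\mathrm{fa}(R)$. Conversely, the final $R$ is connected with all sinks in $S$, so it is a witness whenever $S\subseteq\mathrm{fa}(R)$.

One density test has at most $n$ rounds, each taking time $\mathcal O(n+e)$, and there are $\mathcal O(n^3)$ pairs and triples. Computing $O$ and checking the criterion require only these answers, graph searches, and $\mathcal O(n)$ m-separation tests. Correctness of the efficiency test follows from Theorem 1. ∎

*Proof of Theorem 3.* The propensity score is bounded away from zero, so $\psi_{O,a}$ is linear and $L^2$-continuous in the numerical outcome. By truncation, we may assume that the outcome is a bounded function $h$ of the state of $Y$. Let $\mu=\prod_v\mu_v$. Let $q_R$ denote $Q_R$ formed from kernel densities, and put $p=q_V$. All these functions take values in $[\kappa^n,\kappa^{-n}]$.

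Choose increasing finite partitions that generate the $\sigma$-fields of the observed variables and the sources. Use the full partition for $A$, discard null cells, and start with at least two cells for each observed variable. Replace each kernel density, and $h$, by its cell averages under the product of $\mu$ and the source laws. At stage $j$ this gives a finite model satisfying Assumption 1, with the same density bounds.

By martingale convergence, $q_R^j\to q_R$ in $L^2(\mu)$ for every $R$. The functions $\psi^j$ given by (3) at stage $j$ are uniformly bounded. They converge to $\psi=\psi_{O,a}$ in $L^2(\mu)$, because all denominators involved are bounded away from zero.

Proposition 1 and Lemma 1(b), rewritten in terms of densities, give

$$\psi^jp^j=\sum_{K\text{ intrinsic}}g_K^j\,q^j_{V\setminus K}. \tag{13}$$

Here $g_K^j$ depends only on $x_{\mathrm{fa}(K)}$, and has zero $\mu_s$-integral over $x_s$ for each sink $s$ of $K$.

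We next bound the $g_K^j$. The formula for $q_K$ is built from a bounded number of integrals, products and ratios of positive functions. Integration does not increase the supremum of a logarithmic derivative, and a product or ratio at most adds two such suprema. The derivative of $q_K^j$ in the direction (13) is therefore at most $C\|\psi^j\|_\infty\,q_K^j$ in absolute value, where $C$ depends only on $G$. By (6) and induction on $|K|$, the functions $g_K^j$ are bounded uniformly in $j$.

Pass to a subsequence along which each $g_K^j$ converges weakly in $L^2(\mu)$ to some $g_K$. The limits depend on the same coordinates and have the same zero integrals. Since the $q_R^j$ are bounded and converge strongly, (13) yields

$$\psi=\sum_Kg_K\,q_{V\setminus K}/p.$$

By the Hoeffding decomposition of $L^2(\mu)$, each $g_K$ is an $L^2$-limit of finite sums of products $g=\prod_{u\in S}g_u(x_u)$, where $K$ witnesses $S$ and each $g_u$ is bounded with $\mu_u$-mean zero. The construction in Lemma 1(a) applies to such a product, with $r_v$ chosen to be two-valued, nonzero and of $\mu_v$-mean zero. It gives the submodel $p+t\,g\,q_{V\setminus K}$, whose score is $g\,q_{V\setminus K}/p$. As $p$ and $q_{V\setminus K}/p$ are bounded, $\psi$ lies in the closed linear span of these scores in $L^2(P)$. ∎
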